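# Equilibria in Universal Adversarial Direction Games via Trace Powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** A universal adversarial direction (UAD) attacks a classifier by moving all inputs parallel to one vector. Choi and Farnia proved that the approximate UAD game has a Nash equilibrium in which the attack is pure, or confined to a low-dimensional subspace, according to the multiplicity of a top singular value. Their proof lifts directions to matrices, relaxes a rank constraint, applies Sion's minimax theorem, and then recovers the rank. We give a direct proof of the full theorem. A classifier whose payoff matrix minimizes $\operatorname{Tr}(M^{p+1})$ is a best response to the attack that plays the eigenvectors of that matrix with probabilities proportional to the $p$th powers of the eigenvalues. As $p\to\infty$, only top eigenvectors keep any probability, and both parts of the theorem follow at once. The proof uses the spectral theorem and compactness, and no minimax, separation, duality or fixed point theorem.

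## 1 Introduction

Neural network classifiers can be misled by small changes to their inputs [1], and a single perturbation can mislead a network on most inputs [2]. To make such attacks transfer better between architectures, Choi and Farnia [3] introduced *universal adversarial directions (UADs)*. A UAD adversary commits to one direction, and then picks a signed step length for each sample.

The main theorem of that work [3, Theorem 2] concerns a quadratic approximation of the game between this adversary and the classifier. Under a convexity and compactness assumption, it provides an equilibrium with a pure attack when the gradient matrices of the optimal classifiers have a simple top singular value. When the multiplicity is at most $r$, it provides an equilibrium attack inside an $r$-dimensional subspace.

The obstacle is that the payoff is convex in the direction, whereas the standard minimax theorems require concavity or quasi-concavity from the maximizing player. The proof in [3] therefore passes to a relaxed game over positive semidefinite matrices, quotes Sion's theorem [4] there, and works back to directions. This leads to the question studied here:

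> Can the equilibrium be constructed directly in the original game, without a minimax theorem?

We show that it can, by minimizing a polynomial and taking one limit. The directions and probabilities of the attack come from the spectral decomposition of the minimizer, and the formula for the probabilities gives the bound on the dimension. The contributions are:

- A short, self-contained proof of both parts of [3, Theorem 2] by a single argument (Appendices A.1 and A.2).
- A slightly stronger statement from the same argument: the loss may have either sign, and the multiplicity condition is needed for only one optimal classifier.

### 1.1 Related Work

Transferable attacks were modeled as a zero-sum game by Bose et al. [5], and mixed equilibria for sample-wise attacks were studied by Meunier et al. [6]. For the UAD equilibrium theorem, the only written proof we know is the original one [3].

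The theorem can also be deduced from standard convex analysis, and we claim no novelty for the existence statement. Overton [7] gives optimality conditions for the largest eigenvalue in terms of a dual matrix on the top eigenspace. Kalantari [8] and Ickstadt, Theobald and Tsigaridas [9] obtain related minimax identities from semidefinite programming duality. The minimax step itself has elementary proofs, including Komiya's [10] and Nikaidô's variational argument [11], recently simplified by Calder [12]. Substituting one of these for Sion's theorem leaves the lifting and rank recovery in place. Section 5 compares the routes.

The idea behind our proof is classical: smooth a maximum, read weights off the first-order condition, and pass to a limit. The closest precedent we know is the log-sum-exp proof of Gordan's theorem, which goes back to Hiriart-Urruty and is presented by Borwein and Lewis [13, Section 2.2]. Nesterov [14] used traces of matrix powers and exponentials to smooth extreme eigenvalues in optimization algorithms. Nash equilibria also arise as limits of smoothed responses in the work of McKelvey and Palfrey [15]. Our contribution is to apply this idea to the eigenvectors in the UAD game, where one limit yields both the equilibrium and its support.

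## 2 Preliminaries

This section recalls the game of [3]. Fix samples $S=\{(\mathbf x_i,y_i)\}_{i=1}^n$ with $\mathbf x_i\in\mathbb R^d$, a real-valued loss $\ell$, a nonempty set $\mathcal F$ of classifiers, and $\eta>0$. Let
$$L_S(f)=\frac1n\sum_{i=1}^n\ell(f(\mathbf x_i),y_i),$$
and let $G_S(f)$ be the $n\times d$ matrix with rows $n^{-1/2}\nabla_{\mathbf x}\ell(f(\mathbf x_i),y_i)^\top$. In the *approximate UAD game*, the classifier picks $f\in\mathcal F$, the adversary picks $\boldsymbol\delta$ in the Euclidean unit ball, and the classifier pays
$$U(f,\boldsymbol\delta)=L_S(f)+\eta\,\|G_S(f)\boldsymbol\delta\|^2 .$$

With $\|\cdot\|_2$ denoting the operator norm, define
$$\mathcal V(f)=L_S(f)+\eta\,\|G_S(f)\|_2^2,\qquad M_f=L_S(f)I_d+\eta\,G_S(f)^\top G_S(f).$$
(The $d\times d$ Gram matrix is written $G_S(f)G_S(f)^\top$ in [3]. With gradients as rows, the order above is the intended one.) Directly from the definitions,
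$$U(f,\boldsymbol\delta)=\boldsymbol\delta^\top M_f\boldsymbol\delta\ \ \text{ if }\|\boldsymbol\delta\|=1,\qquad U(f,\boldsymbol\delta)\le\mathcal V(f)=\lambda_{\max}(M_f)\ \ \text{ if }\|\boldsymbol\delta\|\le1. \tag{1}$$

Let $E_f$ be the top eigenspace of $M_f$, which is the span of the top right-singular vectors of $G_S(f)$. As in [3], the multiplicity of the top singular value is $\dim E_f$. The top right-singular vector is unique, up to sign, when $\dim E_f=1$.

A classifier $f^*$ and a distribution $\mu$ on the unit ball form a *Nash equilibrium* if
$$U(f^*,\boldsymbol\delta)\;\le\;\mathbb E_{\mathbf u\sim\mu}U(f^*,\mathbf u)\;\le\;\mathbb E_{\mathbf u\sim\mu}U(f,\mathbf u)\qquad\text{for all }f\in\mathcal F,\ \|\boldsymbol\delta\|\le1. \tag{2}$$
By averaging, (2) also rules out profitable randomized deviations. The attack is *pure* if $\mu$ is a point mass.

## 3 A Trace-Power Approach to UAD Games

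By (1), the most robust classifier minimizes the largest eigenvalue of $M_f$. That function is not differentiable where the top eigenvalue is multiple. We replace it by the polynomial $\operatorname{Tr}(M^{p+1})$, whose first-order condition has a direct meaning in the game.

**Proposition 1.** *Let $\mathcal M$ be a convex set of symmetric positive definite $d\times d$ matrices, and let $p\ge1$ be an integer. Suppose that $A$ minimizes $\operatorname{Tr}(M^{p+1})$ over $\mathcal M$. Write $A=\sum_{i=1}^d\lambda_i\mathbf u_i\mathbf u_i^\top$ with orthonormal $\mathbf u_i$, and put $w_i=\lambda_i^p/\sum_j\lambda_j^p$. Then*
$$\sum_{i=1}^d w_i\,\mathbf u_i^\top M\mathbf u_i\;\ge\;\sum_{i=1}^d w_i\lambda_i\qquad\text{for all }M\in\mathcal M. \tag{3}$$

*Proof.* See Appendix A.1. ∎

The left side of (3) is the expected payment of $M$ against the attack that plays $\mathbf u_i$ with probability $w_i$, and the right side is that of $A$. So $A$ is an exact best response to this attack for every $p$. The attack falls short of being a best response to $A$ only because it puts some weight below the top eigenvalue. As in the power method, that weight vanishes in the limit.

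## 4 Nash Equilibria in UAD Games

Letting $p\to\infty$ in Proposition 1 gives the main result. Its two bullet points are the two assertions of [3, Theorem 2].

**Theorem 1.** *Suppose that $\mathcal M=\{M_f:f\in\mathcal F\}$ is convex and compact. Then the approximate UAD game has a Nash equilibrium $(f^*,\mu)$ in which $f^*$ minimizes $\mathcal V$ and $\mu$ is supported on an orthonormal basis of $E_{f^*}$. In particular:*

- *If $G_S(f)$ has a unique top right-singular vector for each minimizer $f$ of $\mathcal V$, there is an equilibrium with a pure attack.*
- *If the top singular value of $G_S(f)$ has multiplicity at most $r$ for each minimizer $f$ of $\mathcal V$, there is an equilibrium whose attack directions all lie in the span of $r$ fixed vectors.*

*Proof.* See Appendix A.2. ∎

In both cases the classifier need not randomize, and the adversary plays only unit vectors. The last inequality of the proof also shows that the same attack works against all optimal classifiers.

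**Corollary 1.** *The attack $\mu$ constructed for Theorem 1 forms a Nash equilibrium with every minimizer $g$ of $\mathcal V$, and its support lies in $E_g$. Hence "each minimizer" may be replaced by "some minimizer" in both bullet points.*

*Proof.* See Appendix A.3. ∎

## 5 Comparison with Other Proofs

A proof of Theorem 1 can be shortened on the page by quoting a minimax or duality theorem. The next observation shows that this moves essential content into the citation.

**Proposition 2.** *The second bullet point of Theorem 1, with $r=d$, implies von Neumann's minimax theorem for matrix games.*

*Proof.* See Appendix A.4. ∎

A comparison should therefore count both what a proof imports and what it must still do afterwards. All the routes below use the spectral theorem and compactness.

| Route | Further results needed | Remaining work |
|---|---|---|
| Original proof [3] | A minimax theorem [4, 10–12]; duality of the nuclear and operator norms | Lift to matrices, relax the rank, recover it in each case, convert back to strategies |
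| Eigenvalue optimization, cf. [7] | The subdifferential of $\lambda_{\max}$; the optimality condition for constrained nonsmooth minimization | Diagonalize the dual matrix and verify (2) |
| Separating $\mathcal M$ from $\{X:\lambda_{\max}(X)<\min\mathcal V\}$ | Separation of convex sets at distance zero | Show that the normal is positive semidefinite, normalize it, locate its range, diagonalize it |
| This paper | None | One first-order condition and one limit |

Separation is the most elementary of the three alternatives. The usual proof of the separation theorem it needs minimizes a distance, takes a first-order condition, and extracts a convergent subsequence. Only then does the work in the last column begin. Applied to a trace power, those same three steps prove Theorem 1 outright.

The first bullet point alone also follows quickly by differentiating a simple eigenvalue, but that argument does not give the second.

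## 6 Conclusion

We proved the equilibrium theorem of Choi and Farnia by minimizing trace powers and letting the exponent grow. The equilibrium attack is a limit of explicit distributions on principal components, and the pure equilibrium is the case in which one component survives. Like the original theorem, the result concerns the approximate game and assumes that the set of payoff matrices is convex. It would be useful to know which network classes satisfy this assumption, and whether a similar bound on the support holds in the exact UAD game.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Fix $M\in\mathcal M$. By convexity of $\mathcal M$, the polynomial $t\mapsto\operatorname{Tr}\big((A+t(M-A))^{p+1}\big)$ attains its minimum over $[0,1]$ at $t=0$. Its linear coefficient is therefore nonnegative:
$$0\;\le\;\sum_{j=0}^p\operatorname{Tr}\big(A^j(M-A)A^{p-j}\big)\;=\;(p+1)\operatorname{Tr}\big(A^p(M-A)\big)\;=\;(p+1)\sum_{i=1}^d\lambda_i^p\big(\mathbf u_i^\top M\mathbf u_i-\lambda_i\big).$$
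Dividing by $(p+1)\sum_j\lambda_j^p>0$ gives (3). ∎

### A.2 Proof of Theorem 1

Adding a constant $c$ to the loss adds $cI_d$ to every $M_f$, and changes no minimizer of $\mathcal V$, eigenspace or equilibrium. Since $\mathcal M$ is bounded, we may thus assume that all its members are positive definite.

For each integer $p\ge1$, choose a minimizer $A_p$ of $\operatorname{Tr}(M^{p+1})$ on the compact set $\mathcal M$. Let $\lambda_{p,1}\ge\dots\ge\lambda_{p,d}$, $\mathbf u_{p,i}$ and $w_{p,i}$ be its eigenvalues, eigenvectors and weights as in Proposition 1. All of these are bounded, so along one subsequence
$$A_p\to M_{f^*}\in\mathcal M,\qquad\lambda_{p,i}\to\lambda_i,\qquad\mathbf u_{p,i}\to\mathbf u_i,\qquad w_{p,i}\to w_i$$
for some $f^*\in\mathcal F$. By continuity, the $w_i$ are nonnegative with sum $1$, and the $\mathbf u_i$ form an orthonormal eigenbasis of $M_{f^*}$ with eigenvalues $\mathcal V(f^*)=\lambda_1\ge\dots\ge\lambda_d>0$.

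If $\lambda_i<\lambda_1$, then $\lambda_{p,i}/\lambda_{p,1}$ tends to a limit below $1$, so
$$w_{p,i}\le(\lambda_{p,i}/\lambda_{p,1})^p\to0 .$$
Hence the distribution $\mu$ that plays $\mathbf u_i$ with probability $w_i$ is supported on $\{\mathbf u_i:\lambda_i=\lambda_1\}$, an orthonormal basis of $E_{f^*}$. In particular, $\sum_iw_i\lambda_i=\mathcal V(f^*)$.

For every $f\in\mathcal F$ and $\|\boldsymbol\delta\|\le1$, we now have
$$U(f^*,\boldsymbol\delta)\;\le\;\mathcal V(f^*)\;\le\;\sum_{i=1}^dw_i\,U(f,\mathbf u_i)\;\le\;\mathcal V(f). \tag{4}$$
The outer inequalities come from (1), and the middle one is the limit of (3) for $A=A_p$ and $M=M_f$. By (4), $f^*$ minimizes $\mathcal V$. Taking $f=f^*$ shows that $\sum_iw_iU(f^*,\mathbf u_i)=\mathcal V(f^*)$, so the first two inequalities of (4) are exactly the equilibrium condition (2).

Finally, $\mu$ uses at most $\dim E_{f^*}$ directions. Since $f^*$ is a minimizer, this number is $1$ under the first hypothesis and at most $r$ under the second. ∎

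### A.3 Proof of Corollary 1

Take $f=g$ in (4). Since $\mathcal V(g)=\mathcal V(f^*)$, we get $\sum_iw_iU(g,\mathbf u_i)=\mathcal V(g)$. Together with (1) and the middle inequality of (4), this gives (2) for $(g,\mu)$.

Each $U(g,\mathbf u_i)=\mathbf u_i^\top M_g\mathbf u_i$ is at most $\lambda_{\max}(M_g)=\mathcal V(g)$, so equality holds whenever $w_i>0$. Those $\mathbf u_i$ therefore lie in $E_g$. They are orthonormal, so there are at most $\dim E_g$ of them. ∎

### A.4 Proof of Proposition 2

Let $C$ be a $d\times m$ payoff matrix, shifted so that its entries are positive. Take $\eta=1$, $n=d$, the standard basis vectors $\mathbf e_1,\dots,\mathbf e_d$ as samples, and the loss $\ell(z,y)=e^z$. For each probability vector $q\in\mathbb R^m$, define the classifier
$$f_q(\mathbf x)=\sum_{j=1}^d\sqrt{d\,(Cq)_j}\;x_j^2(x_j-1),$$
where $x_j$ is the $j$th coordinate of $\mathbf x$. Then $f_q(\mathbf e_j)=0$ and $\nabla f_q(\mathbf e_j)=\sqrt{d\,(Cq)_j}\,\mathbf e_j$. It follows that
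$$M_{f_q}=I_d+\operatorname{diag}(Cq),\qquad U(f_q,\boldsymbol\delta)=1+\sum_j\delta_j^2\,(Cq)_j .$$

These matrices form a compact convex set, so there is an equilibrium $(f_{q^*},\mu)$. As the entries of $C$ are positive, every best response of the adversary has unit norm. Thus $\pi_j=\mathbb E_{\boldsymbol\delta\sim\mu}[\delta_j^2]$ defines a probability vector $\pi$. Taking $\boldsymbol\delta=\mathbf e_j$ in (2) gives
$$(Cq^*)_j\le\pi^\top Cq^*\le\pi^\top Cq\qquad\text{for all }j\text{ and }q.$$
So $(\pi,q^*)$ is a saddle point of the matrix game $C$. ∎
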